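# A short convergence proof for same-sample extragradient with biased and gradient-free oracles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Statkevich, Bondar, Dvinskikh, Gasnikov and Lobanov [1] state convergence guarantees for same-sample stochastic extragradient with a biased oracle and for its gradient-free version, ZOS-SEG. We analyze both methods with one elementary deterministic inequality. The two main statements of [1] are false as printed: the first has a bias term of the wrong sign, and the second has too small a batch. We give counterexamples and prove corrected statements under the original assumptions. For ZOS-SEG, the batch size must be at least of order $d\kappa$, where $d$ is the dimension and $\kappa$ the condition number. With this necessary correction we obtain the claimed number of iterations and smoothing parameter, and tolerate $\sqrt d$ times more adversarial noise.

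## 1 Introduction

In a black-box saddle point problem (SPP), an algorithm sees only noisy values of the objective. Sadiev et al. [5] study smooth problems of this kind, and Dvinskikh et al. [6] study nonsmooth ones under adversarial noise. For overparametrized models it is natural to bound the gradient variance at the solution only. Gradient-free minimization in that regime is treated in [7], and more recently in [8], which also proves lower bounds that depend on the batch size.

Gradient-free methods are usually built from first-order ones. Here the base method is extragradient [4] with the same sample in both half-steps (S-SEG), analyzed in [3, 2]. The paper [1] adds a bias to the analysis of [2]. It introduces an abstract pair of inequalities, verifies each by a long computation, and combines them in a third lemma. It then substitutes the moments of a two-point estimator into the resulting rate. This substitution is not valid: a realization of the estimator can have Lipschitz constant $d$ times that of the gradient, and it does not inherit strong monotonicity. Yoon and Loizou [9] show that samplewise hypotheses do matter for S-SEG.

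The quantities of interest are the number of iterations $N$, the number of samples $T=NB$ for batch size $B$, and the admissible noise level $\Delta$. Table 1 compares the main result of [1], its Theorem 2, with ours. **We do not prove the printed statement in all parameter regimes, because it is false in some of them.** We prove it, up to absolute constants, whenever the printed batch size is at least of order $d\kappa$. Otherwise we raise the batch size to that order, and we show that nothing smaller works.

| | Claimed in [1, Theorem 2] | Theorem 2 below |
|---|---|---|
| $N$ | $\kappa\Lambda$ | $\kappa\Lambda$ |
| $\tau$ | $\mu\sqrt\varepsilon/L$ | $\mu\sqrt\varepsilon/L$ |
| $\Delta$ | $\varepsilon\mu^2/(Ld)$ | $\varepsilon\mu^2/(L\sqrt d)$ |
| $B$ | $\max\{\frac{d\sigma_*^2}{\varepsilon\mu L\Lambda},\frac{d}{\kappa\Lambda},1\}$ | $\max\{\frac{d\sigma_*^2}{\varepsilon\mu L\Lambda},d\kappa\}$ |
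| $T$ | $\max\{\frac{d\sigma_*^2}{\varepsilon\mu^2},d,\kappa\Lambda\}$ | $\max\{\frac{d\sigma_*^2}{\varepsilon\mu^2},d\kappa^2\Lambda\}$ |

*Table 1. Parameters for accuracy $\varepsilon$, up to absolute constants, in the notation of Section 3. Here $\kappa=L/\mu$ and $\Lambda=\ln(\kappa R_0^2/\varepsilon)$. The two columns give the same $B$ and $T$ when $\varepsilon\Lambda\le\sigma_*^2/L^2$.*

### 1.1 Contributions

- **One inequality for both methods.** Lemma 1 replaces the abstract assumption and the three lemmas behind [1, Theorem 1]. Its ingredients, including the treatment of negative monotonicity constants, come from [2, 3]. A related identity with arbitrary errors and equal stepsizes is [10, Lemma D.1]. The saving comes from keeping one squared norm in the inner product estimate, which makes a separate second-moment lemma unnecessary.
- **A complete gradient-free proof.** One error estimate covers both half-steps and both noise models. It accounts for the reuse of random directions, which [1] does not. We borrow the leave-one-out technique from algorithmic stability [11, 12]. The gain of $\sqrt d$ in the noise level uses the same observation as [6].
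- **Necessity of the correction.** On a quadratic problem with two components, $N=O(\kappa\Lambda)$ forces $B=\Omega(d\kappa)$.

### 1.2 Paper organization

Section 2 treats the biased oracle and Section 3 the gradient-free method. Section 4 gives the lower bound, and Section 5 concludes. Proofs are in the Appendix. All references to [1] concern its arXiv text.

### 1.3 Notation

The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the operator norm of a matrix. For a random vector, $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants. We write
$$r_k=\mathbb E\|z^k-z^*\|^2,\qquad R_0=\|z^0-z^*\|,\qquad m(\mu)=\min\{\mu,4\mu\}.$$
For $0<a\le1$ and a horizon $N\ge 1$, we use the schedule of Stich [13]:
$$\beta_k=\frac{2}{2+a\max\{0,\,k-\lceil N/2\rceil\}}.\tag{1}$$

## 2 Stochastic extragradient with bias

### 2.1 Preliminaries

Let $F=\mathbb E F_\xi$ be an operator on $\mathbb R^d$ with $F(z^*)=0$.

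**Assumption 1 (Lipschitz continuity).** Each $F_\xi$ is $L_\xi$-Lipschitz, with $L_\xi>0$.

**Assumption 2 (Monotonicity at the solution).** There are numbers $\mu_\xi$, of either sign, such that $\langle F_\xi(z)-F_\xi(z^*),z-z^*\rangle\ge\mu_\xi\|z-z^*\|^2$ for all $z$.

The oracle returns $F_\xi(z)+b(z)$, where $\|b(z)\|\le\zeta$. Each iteration of S-SEG draws a fresh $\xi$ and sets
$$w=z^k-\gamma_\xi\big(F_\xi(z^k)+b(z^k)\big),\qquad z^{k+1}=z^k-\alpha\gamma_\xi\big(F_\xi(w)+b(w)\big).$$

**Assumption 3 (Stepsizes).** We have $0<\gamma_\xi\le1/(4|\mu_\xi|+2L_\xi)$ and $\mathbb E[\gamma_\xi F_\xi(z^*)]=0$.

The rate involves the following quantities, which we take to be finite:
$$\rho=\tfrac\alpha2\mathbb E[\gamma_\xi m(\mu_\xi)],\qquad \sigma_{\rm AS}^2=\mathbb E\big[\gamma_\xi^2\|F_\xi(z^*)\|^2\big],\qquad \widehat\gamma_j=\mathbb E[\gamma_\xi^j]\quad(j=1,2).$$

### 2.2 Convergence rate with a biased oracle

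The following deterministic statement is the basis of all our upper bounds.

**Lemma 1 (One step with arbitrary errors).** *Let $H$ be $L$-Lipschitz and satisfy $\langle H(x),x\rangle\ge\mu\|x\|^2$ for all $x$, where $\mu\in\mathbb R$. Let $0<\gamma\le1/(4|\mu|+2L)$ and $0<\alpha\le\frac12$. For any vectors $z,u,v$, put*
$$w=z-\gamma(H(z)+u),\qquad z^+=z-\alpha\gamma(H(w)+v).$$
*Then*
$$\|z^+\|^2\le\big(1-\alpha\gamma m(\mu)\big)\|z\|^2-2\alpha\gamma\langle v,z\rangle+\alpha\gamma^2\big(\tfrac43\|u\|^2+2\alpha\|v\|^2\big).\tag{2}$$

Averaging (2) gives the corrected form of [1, Theorem 1].

**Theorem 1.** *Under Assumptions 1–3, for $0<\alpha\le\frac12$,*
$$r_{k+1}\le(1-2\rho)r_k+\alpha(2+3\alpha)\big(\sigma_{\rm AS}^2+2\widehat\gamma_2\zeta^2\big)+2\alpha\widehat\gamma_1\zeta\,\mathbb E\|z^k-z^*\|.\tag{3}$$
*If $\rho>0$, it follows that*
$$r_{k+1}\le(1-\rho)r_k+\alpha(2+3\alpha)\big(\sigma_{\rm AS}^2+2\widehat\gamma_2\zeta^2\big)+\alpha^2\widehat\gamma_1^2\zeta^2/\rho.\tag{4}$$

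For comparison, [1] claims for $\alpha\le\frac18$ and $R=\max_{i\le k}\|z^i-z^*\|$ that
$$r_{k+1}\le(1-\rho)r_k+\tfrac{5\alpha(8\alpha+1)}2\sigma_{\rm AS}^2+\tfrac{\alpha(20\alpha+1)}2\widehat\gamma_2\zeta^2-\alpha(8\alpha+1)\widehat\gamma_1\zeta R .$$
To see that this fails, take $d=1$, $F_\xi(z)=z$, $b\equiv-\zeta$, $z^0=\zeta$, $\gamma_\xi=\frac16$ and $\alpha=\frac18$. The iterates never move, so the claim becomes $0\le-\frac1{96}+\frac7{32}\widehat\gamma_2-\frac1{24}$. This is false for both meanings of $\widehat\gamma_2$ that occur in [1], namely $\mathbb E\gamma_\xi^2$ and $\alpha\mathbb E\gamma_\xi$.

The coefficient $+2\alpha$ in (3) is optimal, as the example $F_\xi\equiv0$, $b\equiv-\zeta$, $z^0\to+\infty$ shows. Our range of $\alpha$, contraction factor and variance coefficient improve on the printed ones. Our coefficient of $\widehat\gamma_2\zeta^2$ is larger by a factor of at most 8.

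The abstract condition [1, Assumption 3] also follows, with other constants. Given $z^k$, inequality (4) says that $\mathbb E\|z^{k+1}-z^k\|^2+\rho\|z^k-z^*\|^2$ is at most $2\mathbb E\langle z^k-z^{k+1},z^k-z^*\rangle$ plus a constant. Dropping either summand gives one of the two required inequalities.

### 2.3 Uniform Sampling and Importance Sampling

Let $F=\frac1n\sum_iF_i$ and $\overline\mu=\frac1n\sum_im(\mu_i)>0$. Choose weights $\ell_i\ge L_i$ with mean $\overline\ell$, and sample $i$ with probability $\ell_i/(n\overline\ell)$. Uniform Sampling corresponds to $\ell_i=\max_jL_j$, and Importance Sampling to $\ell_i=L_i$. Put
$$\sigma^2=\frac1n\sum_i\frac{\overline\ell}{\ell_i}\|F_i(z^*)\|^2,\qquad \chi=\frac1n\sum_i\frac{\overline\ell}{\ell_i}.$$

**Corollary 1.** *Let Assumptions 1 and 2 hold. Take $\alpha=\frac18$ and, at iteration $k$, $\gamma_\xi=\beta_k/(6\ell_\xi)$, with $a=\overline\mu/(96\overline\ell)$ in (1). Then*
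$$r_N\le R_0^2\exp\Big(-\frac{\overline\mu N}{192\,\overline\ell}\Big)+\frac{608(\sigma^2+2\chi\zeta^2)}{\overline\mu^2N}+\frac{4\zeta^2}{\overline\mu^2}.$$

For Uniform Sampling $\chi=1$, so this gives the full rate of [1, Corollary 1], without its condition number in front of the exponential.

The rate for Importance Sampling in [1, Corollary 2] omits $\chi$, but such a factor is needed. Take $d=1$, $F_1(z)=z$, $F_2(z)=tz$, $b\equiv\zeta$ and $z^0=0$. As $t\downarrow0$ we have $r_1\gtrsim\zeta^2/t$, while $\sigma=0$ and $\overline\ell,\overline\mu\to\frac12$.

## 3 Gradient-free method for SPP

Consider $\min_x\max_y\frac1n\sum_{i=1}^nf_i(x,y)$, with $z=(x,y)\in\mathbb R^d$ and $d=d_x+d_y\ge2$.

### 3.1 Definitions and assumptions

Let $J(x,y)=(x,-y)$ and $F_i=J\nabla f_i$, and let $\xi$ be uniform on $\{1,\dots,n\}$. We keep Assumptions 1 and 2, and write $L=\max_iL_i$, $\mu=\overline\mu>0$ and $\kappa=L/\mu$. The mean operator $F$ is $L$-Lipschitz. Since $\mu_i\ge m(\mu_i)$, it satisfies
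$$\langle F(z),z-z^*\rangle\ge\mu\|z-z^*\|^2.\tag{5}$$
This is the only consequence of Assumption 2 that we use in this section.

**Assumption 4 (Variance at the solution).** $\mathbb E\|\nabla f_\xi(z^*)\|^2\le\sigma_*^2$.

**Definition 1 (Oracle and estimator).** The oracle returns $\tilde f_\xi(z)+\theta$, where $\tilde f_\xi=f_\xi+\delta$. The adversarial noise $\delta$ is a measurable function with $|\delta|\le\Delta$. The stochastic noise satisfies $\mathbb E\theta^2\le\Theta^2$. A sample $s=(\xi,e,\theta,\theta')$ has independent entries, with $e$ uniform on the unit sphere and $\theta'$ distributed as $\theta$. For $\tau>0$, set
$$g(z,s)=\frac d{2\tau}\Big(\tilde f_\xi(z+\tau e)-\tilde f_\xi(z-\tau e)+\theta-\theta'\Big)Je.$$

This includes both noise models of [1]. The factor $J$ is missing from the formula in [1]. It is needed for $g$ to approximate $F$, so that the method ascends in $y$.

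### 3.2 The ZOS-SEG algorithm

**Algorithm 1 (ZOS-SEG [1]).** For $k=0,\dots,N-1$:

1. Draw fresh independent samples $s_1,\dots,s_B$ and let $G(\cdot)=\frac1B\sum_ig(\cdot,s_i)$.
2. Set $w=z^k-\gamma_kG(z^k)$ and $z^{k+1}=z^k-\frac18\gamma_kG(w)$.

The method uses $4T$ function values, where $T=NB$. We let the stepsizes decrease, as does the first-order corollary from which [1] takes its rate.

### 3.3 Convergence under deterministic and stochastic noise

**Lemma 2.** *There is an absolute constant $c_0\in(0,\frac16]$ with the following property. Let Assumptions 1, 2 and 4 hold, and let $N,B\ge1$. Put $\overline\gamma=c_0/(L(1+d\kappa/B))$ and $\gamma_k=\beta_k\overline\gamma$, with $a=\mu\overline\gamma/16$ in (1). Then*
$$r_N\le R_0^2e^{-\mu\overline\gamma N/32}+O\left(\frac{d\sigma_*^2+dL^2\tau^2}{\mu^2NB}+\frac{d^2(\Delta^2+\Theta^2)}{\mu^2\tau^2NB}+\frac{L^2\tau^2}{\mu^2}+\frac{d\Delta^2}{\mu^2\tau^2}\right).$$

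**Theorem 2 (Main result).** *There are absolute constants $c,C>0$ with the following property. In the setting of Lemma 2, let $0<\varepsilon\le R_0^2/2$ and $\Lambda=\ln(\kappa R_0^2/\varepsilon)$. Take*
$$N=\lceil C\kappa\Lambda\rceil,\qquad B=\left\lceil\max\Big\{\frac{d\sigma_*^2}{\varepsilon\mu L\Lambda},\,d\kappa\Big\}\right\rceil,$$
*and suppose that*
$$\tau\le\frac{c\mu\sqrt\varepsilon}L,\qquad \Delta\le c\tau\mu\sqrt{\frac\varepsilon d},\qquad \Theta\le\frac{c\tau\mu\sqrt{\varepsilon NB}}d.$$
*Then $\mathbb E\|z^N-z^*\|^2\le\varepsilon$, and $T=O\big(\max\{d\sigma_*^2/(\varepsilon\mu^2),\,d\kappa^2\Lambda\}\big)$.*

*Outline of the proof (details in Appendix A.4).* Apply Lemma 1 to the mean operator $F$, with errors $u=G(z^k)-F(z^k)$ and $v=G(w)-F(w)$. The point $w$ depends on the batch, but only weakly on each sample. Removing one sample at a time shows that this dependence costs no more than the usual variance term.

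The noise bounds in [1] are derived with $\tau$ at its upper limit and with absolute constants suppressed, and we read them in that way. At that limit, Theorem 2 allows $\Delta$ of order $\varepsilon\mu^2/(L\sqrt d)$. It also allows $\Theta$ of order $\varepsilon\mu^2\sqrt T/(Ld)$, which covers the noise level in the appendix version of [1, Theorem 3]. The term $d\kappa^2\Lambda$ in $T$ has the same order as the corresponding term for random-direction descent-ascent in [5].

## 4 A quadratic example

Let $d_x=d_y$, $\kappa>1$ and $\lambda=\sqrt{\kappa^2-1}$. Consider the two components
$$f_\pm(x,y)=\tfrac12\|x\|^2-\tfrac12\|y\|^2\pm\lambda\langle x,y\rangle.\tag{6}$$
They belong to the family used in the experiments of [1]. All assumptions hold with $\mu=1$, $L=\kappa$ and any $\sigma_*\ge0$.

**Theorem 3.** *Run Algorithm 1 on (6) with a noiseless oracle, any $\tau>0$, and any deterministic stepsizes $0<\gamma_k\le1/(2L)$. Then*
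$$r_N\ge(1-\eta)^NR_0^2,\qquad \eta=\min\Big\{1,\ \frac Bd,\ \frac{1+B/d}{\kappa^2-1}\Big\}.$$
*In particular, let $K\ge1$ and $0<\varepsilon\le R_0^2/\kappa$. If $N\le K\kappa\Lambda$ and $r_N\le\varepsilon$, then $B\ge d\kappa/(1024K^3)$.*

This range contains every stepsize allowed in [1]. For $\sigma_*=0$, the batch size claimed there has order $\max\{1,d/(\kappa\Lambda)\}$, which is $o(d\kappa)$ as $\kappa\to\infty$. Thus [1, Theorem 2] fails even without noise, and the term $d\kappa$ in Theorem 2 has the right order.

## 5 Conclusion

Inequality (2) gives the biased first-order rate when applied to a sample operator, and the gradient-free rate when applied to the mean operator. The guarantee proposed in [1] for ZOS-SEG holds once the batch size has order at least $d\kappa$, and this requirement cannot be removed. The lower bound concerns this algorithm only, and we do not claim that the noise level in Theorem 2 is optimal.

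## A Appendix

Throughout the Appendix we translate coordinates so that $z^*=0$.

### A.1 Basic facts

We use three standard facts, all in the gradient-free part. Let $e,e_1,\dots,e_B$ be independent and uniform on the unit sphere of $\mathbb R^d$, $d\ge2$, and let $U$ be uniform in the unit ball. For $\phi\in C^1(\mathbb R^d)$, put $D_\phi=\frac d{2\tau}(\phi(\tau e)-\phi(-\tau e))e$.

The divergence theorem gives [14]
$$\mathbb ED_\phi=\mathbb E\nabla\phi(\tau U).\tag{7}$$

The Poincaré inequality on the sphere [15] states that $\operatorname{Var}\phi(\tau e)\le\frac{\tau^2}{d-1}\mathbb E\|\nabla\phi(\tau e)\|^2$. It gives the familiar bound (compare [16, 1])
$$\|D_\phi\|_2^2\le\frac{d^2}{\tau^2}\operatorname{Var}\phi(\tau e)\le2d\,\|\nabla\phi(\tau e)\|_2^2.\tag{8}$$

A $B\times d$ matrix $\Gamma$ of independent standard Gaussians satisfies $\mathbb E\|\Gamma\|^2\lesssim B+d$ [17, Theorem 4.4.5]. Given the directions $e_i$ of its rows, $\Gamma^\top\Gamma$ has mean $d\sum_ie_ie_i^\top$. Hence Jensen's inequality gives
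$$\mathbb E\Big\|\sum_{i=1}^Be_ie_i^\top\Big\|\lesssim1+B/d.\tag{9}$$

### A.2 Auxiliary results

The first lemma is a variant of the recursion bound in [13].

**Lemma A.1.** *Let $t_k=a\beta_k$, with $\beta_k$ from (1). If $r_0,V,W\ge0$ and $r_{k+1}\le(1-t_k)r_k+Vt_k^2+Wt_k$ for $k<N$, then $r_N\le r_0e^{-aN/2}+8V/N+W$.*

*Proof.* Since $1/t_{k+1}\le1/t_k+\frac12$, we have $t_{k+1}\ge t_k-t_k^2/2$. Therefore $y_k=r_k-W-2Vt_k$ satisfies $y_{k+1}\le(1-t_k)y_k$. It follows that $y_N\le r_0(1-a)^{\lceil N/2\rceil}$. Finally, $1/t_N\ge1+\lfloor N/2\rfloor/2\ge N/4$. ∎

**Lemma A.2.** *Let $(e_i,b_i)$, $i\le B$, be i.i.d. pairs with $e_i$ uniform on the unit sphere. Let $Y_i$ be random multiples of $e_i$ with $\|Y_i\|\le b_i$, and allow any dependence among the $Y_i$. Then*
$$\|\mathbb EY_i\|\le\frac{\|b_1\|_2}{\sqrt d},\qquad \Big\|\frac1B\sum_iY_i\Big\|_2\lesssim\sqrt{1+\frac dB}\;\frac{\|b_1\|_2}{\sqrt d}.$$

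*Proof.* For a unit vector $x$, we have $\mathbb E\langle Y_i,x\rangle\le\mathbb E[b_i|\langle e_i,x\rangle|]\le\|b_1\|_2/\sqrt d$. For the second bound,
$$\Big\|\sum_iY_i\Big\|^2\le\Big\|\sum_je_je_j^\top\Big\|\sum_ib_i^2\le\sum_ib_i^2\Big(1+\Big\|\sum_{j\ne i}e_je_j^\top\Big\|\Big).$$
The two factors in each summand are independent, so (9) finishes the proof. ∎

### A.3 Stochastic extragradient with bias: proofs

**Proof of Lemma 1.** Put $p=H(z)+u$, so that $z=w+\gamma p$. We have $\frac12\|z\|^2-\gamma^2\|p\|^2\le\|w\|^2\le2\|z\|^2+2\gamma^2\|p\|^2$. Using the lower bound if $\mu\ge0$ and the upper bound otherwise,
$$2\langle H(w),w\rangle\ge2\mu\|w\|^2\ge m(\mu)\|z\|^2-4|\mu|\gamma^2\|p\|^2.$$
Since $\gamma L\le\frac12$ and $(s+t)^2\le4s^2+\frac43t^2$, we have $\|H(w)-p\|^2\le(\gamma L\|p\|+\|u\|)^2\le2\gamma L\|p\|^2+\frac43\|u\|^2$. Expanding the left side gives
$$2\langle H(w),p\rangle\ge\|H(w)\|^2+(1-2\gamma L)\|p\|^2-\tfrac43\|u\|^2.$$
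Add $\gamma$ times this inequality to the previous display. The stepsize condition makes the coefficient of $\|p\|^2$ nonnegative, so
$$2\langle H(w),z\rangle\ge m(\mu)\|z\|^2+\gamma\|H(w)\|^2-\tfrac43\gamma\|u\|^2.$$
Insert this into
$$\|z^+\|^2\le\|z\|^2-2\alpha\gamma\langle H(w)+v,z\rangle+2\alpha^2\gamma^2\big(\|H(w)\|^2+\|v\|^2\big).$$
The coefficient of $\|H(w)\|^2$ becomes $\alpha\gamma^2(2\alpha-1)\le0$, and (2) follows. ∎

**Proof of Theorem 1.** Condition on $z=z^k$. Apply Lemma 1 with
$$H=F_\xi-F_\xi(0),\qquad u=F_\xi(0)+b(z),\qquad v=F_\xi(0)+b(w).$$
Both $\|u\|^2$ and $\|v\|^2$ are at most $\frac32(\|F_\xi(0)\|^2+2\zeta^2)$. By Assumption 3, $-\mathbb E[\gamma_\xi\langle v,z\rangle]\le\widehat\gamma_1\zeta\|z\|$. Taking expectations in (2) gives (3). For (4), use $2\alpha\widehat\gamma_1\zeta\|z\|\le\rho\|z\|^2+\alpha^2\widehat\gamma_1^2\zeta^2/\rho$. ∎

**Proof of Corollary 1.** We may assume $|\mu_i|\le L_i$. Indeed, $\mu_i\le L_i$ always holds, and replacing $\mu_i$ by $\max\{\mu_i,-L_i\}$ preserves Assumption 2 and only strengthens (3). The product of the probability of $i$ and its stepsize does not depend on $i$, so Assumption 3 holds. At iteration $k$,
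$$\rho=t_k=a\beta_k,\qquad\widehat\gamma_1=16t_k/\overline\mu,\qquad\sigma_{\rm AS}^2=\widehat\gamma_1^2\sigma^2,\qquad\widehat\gamma_2=\widehat\gamma_1^2\chi.$$
Thus (4) is the recursion of Lemma A.1 with $V=76(\sigma^2+2\chi\zeta^2)/\overline\mu^2$ and $W=4\zeta^2/\overline\mu^2$. ∎

### A.4 Main result: proofs

Fix the current iterate $z$ and take expectations over the new batch. Put
$$q=\frac dB,\qquad\zeta=L\tau+\frac{\sqrt d\,\Delta}\tau,\qquad S_0=\sigma_*+\zeta+\frac{\sqrt d\,\Theta}\tau,\qquad S=L\|z\|+S_0.$$

**Lemma A.3 (Error of a reused batch).** *Let $0\le\gamma L(1+q)\le1$, $w=z-\gamma G(z)$ and $v=G(w)-F(w)$. Then*
$$\|\mathbb Ev\|\lesssim\zeta+\gamma LqS,\qquad\|v\|_2\lesssim\zeta+\sqrt q\,S.$$

*Proof.* Let $h_i$ be the estimator $g(\cdot,s_i)$ with $\delta$ removed, so that the two differ by at most $d\Delta/\tau$. By (7), $\mathbb Eh_i(x)=F_\tau(x)$, where $F_\tau(x)=\mathbb EF(x+\tau U)$ is within $L\tau$ of $F(x)$.

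For fixed points $x,x'$, the function $\phi=f_\xi(x+\cdot)-f_\xi(x'+\cdot)$ has gradient bounded by $L\|x-x'\|$. The mean value theorem and (8) give, respectively,
$$\|h_i(x)-h_i(x')\|\le dL\|x-x'\|,\qquad\|h_i(x)-h_i(x')\|_2\le\sqrt{2d}\,L\|x-x'\|.\tag{10}$$
Write $p_i=g(z,s_i)$. Applying (8) to $f_\xi(z+\cdot)$ and adding the noise terms gives
$$\|h_i(z)\|_2+\|p_i\|_2\lesssim\sqrt d\,S.\tag{11}$$

The point $w_i=w+\gamma p_i/B$ does not depend on $s_i$. Decompose $v=\frac1B\sum_i(X_i+Y_i+Z_i)$, where
$$X_i=h_i(w_i)-F_\tau(w_i),\qquad Y_i=g(w,s_i)-h_i(w_i),\qquad Z_i=F_\tau(w_i)-F(w).$$
We show that each of the three averages satisfies both bounds. We repeatedly use $\gamma Lq\sqrt{1+q}\le\sqrt q$, which follows from the hypothesis on $\gamma$.

*The terms $Z_i$.* By (11), $\|Z_i\|_2\le L\tau+\gamma L\|p_i\|_2/B\lesssim\zeta+\gamma LqS$. This gives both bounds.

*The terms $Y_i$.* Each $Y_i$ is a multiple of the uniform direction $Je_i$. By the first inequality in (10), $\|Y_i\|\le b_i:=\gamma Lq\|p_i\|+d\Delta/\tau$, and $b_i$ depends only on $s_i$. By (11),
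$$\|b_i\|_2/\sqrt d\lesssim\gamma LqS+\sqrt d\,\Delta/\tau.$$
Since $\sqrt d\,\Delta/\tau\le\zeta\le S$, Lemma A.2 gives both bounds.

*The terms $X_i$.* Each $X_i$ has mean zero given the samples other than $s_i$, so only the second bound needs proof. Lemma A.2, applied to the $p_j$ with $p_i$ replaced by zero, gives $L\|w_i-z\|_2\lesssim\gamma L\sqrt{1+q}\,S\le S$. Centering does not increase the second moment, so (10) and (11) yield
$$\|X_i\|_2\le\|h_i(z)\|_2+\sqrt{2d}\,L\|w_i-z\|_2\lesssim\sqrt d\,S.$$
For $j\ne i$, define $X_{ij}$ like $X_i$, but at the point $w_i+\gamma p_j/B$. Then $X_{ij}$ does not depend on $s_j$ and still has mean zero in $s_i$. Averaging over $s_i$ or $s_j$ shows that $\langle X_{ij},X_j\rangle$, $\langle X_i,X_{ji}\rangle$ and $\langle X_{ij},X_{ji}\rangle$ all have mean zero. By Cauchy–Schwarz and symmetry, and then by (10) applied conditionally on the samples other than $s_i$,
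$$\mathbb E\langle X_i,X_j\rangle=\mathbb E\langle X_i-X_{ij},X_j-X_{ji}\rangle\le\|X_i-X_{ij}\|_2^2\le2dL^2\frac{\gamma^2}{B^2}\|p_j\|_2^2\lesssim(\gamma LqS)^2.$$
Hence $\|\frac1B\sum_iX_i\|_2^2\lesssim qS^2+(\gamma LqS)^2\lesssim qS^2$. ∎

**Proof of Lemma 2.** Write $\gamma=\gamma_k$. Our choice of stepsize gives
$$\gamma L(1+q)\le c_0\le\tfrac16,\qquad\gamma qL^2\le c_0\mu.$$
By (5), Lemma 1 applies with $H=F$, $\alpha=\frac18$, $u=G(z)-F(z)$ and $v=G(w)-F(w)$. Lemma A.3 bounds $v$, and its case $\gamma=0$ bounds $u$. Since $L\|z\|\le S$, there is an absolute constant $C_1$ such that
$$\mathbb E\|z^+\|^2\le\Big(1-\frac{\gamma\mu}8\Big)\|z\|^2+C_1\big(\gamma\zeta\|z\|+\gamma^2\zeta^2+\gamma^2qS^2\big).$$
We bound the three error terms by
$$C_1\gamma\zeta\|z\|\le\frac{\gamma\mu}{32}\|z\|^2+\frac{8C_1^2\gamma\zeta^2}\mu,\qquad\gamma^2\zeta^2\le\frac{\gamma\zeta^2}\mu,\qquad\gamma^2qS^2\le2c_0\gamma\mu\|z\|^2+2\gamma^2qS_0^2.$$
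Choose $c_0=\min\{\frac16,\frac1{64C_1}\}$ and take full expectations. With $t_k=\gamma_k\mu/16=a\beta_k$, we obtain
$$r_{k+1}\le(1-t_k)r_k+O(qS_0^2/\mu^2)\,t_k^2+O(\zeta^2/\mu^2)\,t_k.$$
Lemma A.1 gives the result. ∎

**Proof of Theorem 2.** Since $B\ge d\kappa$, we have $\overline\gamma\ge c_0/(2L)$. For $C\ge128/c_0$, the exponential term in Lemma 2 is therefore at most $R_0^2e^{-2\Lambda}\le\varepsilon/2$. The term containing $\sigma_*$ is $O(\varepsilon/C)$. Since $NB\ge d$, every other term is $O(c^2\varepsilon)$. Taking $C$ large and $c$ small makes the total at most $\varepsilon$. Multiplying $N$ by $B$ gives the bound on $T$. ∎

### A.5 The lower bound: proof

This subsection is not used in the convergence proofs.

**Proof of Theorem 3.** Central differences are exact for quadratics, so one step $z\mapsto z^+$ is linear. For the first claim it suffices to show that $\mathbb E\|z^+\|^2\ge1-\eta$ when $\|z\|=1$.

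*The term $B/d$.* The increment $z^+-z$ lies in the span of $Je_1,\dots,Je_B$. This subspace has dimension at most $B$ and a rotation-invariant law. The component of $z$ orthogonal to it is unchanged, so $\mathbb E\|z^+\|^2\ge1-B/d$.

*The term $(1+B/d)/\lambda^2$.* We have $F_\pm=I\pm M$, where $M(x,y)=\lambda(y,-x)$ is skew-symmetric and $\|Mz\|=\lambda$. Let $\epsilon_i=\pm1$ be the sampled signs, and put
$$q=\frac dB,\qquad\nu=1-\frac1B,\qquad P_i=q(Je_i)(Je_i)^\top,\qquad A=\sum_iP_i,\qquad Q=\sum_i\epsilon_iP_i.$$
Then $G=A+QM$ and $z^+=z-\alpha\gamma Y$, where $Y=(G-\gamma G^2)z$ and $\alpha=\frac18$. From $\mathbb EP_i=I/B$, $P_i^2=qP_i$, $P_iMP_i=0$ and independence, we get
$$\mathbb EA^2=(q+\nu)I,\qquad\mathbb EQ^2=qI,\qquad\mathbb E[QMQ]=0,$$
$$\mathbb E[QAQ]=q(q+\nu)I,\qquad\mathbb E[Q^2MA]=q\nu M.$$
Terms of odd degree in the signs have mean zero. Writing $\omega=1-\gamma(q+2\nu)$, we find
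$$\mathbb E\langle Y,z\rangle=\omega+\gamma\nu,\qquad\mathbb E\langle Y,QMz\rangle=q\lambda^2\omega,\qquad\mathbb E\|QMz\|^2=q\lambda^2.$$
Cauchy–Schwarz gives $\mathbb E\|Y\|^2\ge q\lambda^2\omega^2$. With $t=\alpha\gamma\omega$, and using $\gamma\le1/(2\lambda)$,
$$\mathbb E\|z^+\|^2\ge1-2t+q\lambda^2t^2-2\alpha\gamma^2\nu\ge1-\frac1{q\lambda^2}-\frac1{\lambda^2}.$$
This proves the first claim.

*The batch size.* Since $\varepsilon\le R_0^2/\kappa$, we have $\ln(R_0^2/\varepsilon)\ge\Lambda/2$. If $\eta\le\frac12$, then $1-\eta\ge e^{-2\eta}$, so $r_N\le\varepsilon$ forces $\eta\ge1/(4K\kappa)$. The same bound is trivial if $\eta>\frac12$.

If $\kappa\le16K$, it gives $B/d\ge1/(4K\kappa)\ge\kappa/(1024K^3)$. If $\kappa>16K$, it gives $1+B/d\ge(\kappa^2-1)/(4K\kappa)\ge\kappa/(8K)$, and so $B/d\ge\kappa/(16K)$. ∎
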